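\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PC}{{\cal P}_C}

\begin{document}
\title{The cost of the relative error tolerance in the\\ inexact gradient projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of iterations that the gradient projection method loses by using feasible inexact projections with a fixed relative tolerance $\gamma\in(0,1)$ is determined. For convex objectives with $L$-Lipschitz gradient and step size $\alpha\le 2(1-2\gamma)/L$, the worst-case error after $N$ iterations is $\|x^0-x^*\|^2/[4\alpha(N-\frac{\gamma}{2}\ln N+O(1))]$. Thus the tight constant of the exact method is preserved, and only $\frac{\gamma}{2}\ln N+O(1)$ iterations are lost. For every larger step size, a constant factor is lost or convergence fails. For $\alpha\le(1-2\gamma)/L$ and dimension $n\ge2$, the number of lost iterations has order $\min\{n,\ln N\}$.
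\end{abstract}

\section{Introduction}
This paper concerns the convex optimization problem
\begin{equation}\label{eq:P}
\min\{f(x):~x\in C\},
\end{equation}
where $C\subset\R^n$ is closed and convex, and $f:\R^n\to\R$ is a convex function whose gradient is Lipschitz continuous on $\R^n$ with constant $L>0$. We assume that \eqref{eq:P} has a solution $x^*$ and write $f^*:=f(x^*)$.

When projections are exact, the worst case of the gradient projection method is known. For a constant step size $\alpha\le 1/L$, Teboulle and Vaisbourd \cite{TV} proved that
\begin{equation}\label{eq:exact}
f(x^N)-f^*\le\frac{\|x^0-x^*\|^2}{4\alpha N},
\end{equation}
and a linear function on a half-line attains this bound, see \cite{THG1}. Since projections may be expensive, many inexact versions have been studied, see for example \cite{BMR,SLB,VSBV}. In the Gradient-InexP method (GInexPM) of Aguiar, Ferreira and Prudente \cite{AFP}, a feasible point $w$ is accepted as the projection of $v=x^k-\alpha\nabla f(x^k)$ if
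\begin{equation}\label{eq:test}
\langle v-w,y-w\rangle\le\gamma\|w-x^k\|^2,\qquad\forall~y\in C.
\end{equation}
The parameter $\gamma$ need not tend to zero. For $\alpha L<1-2\gamma$, the analysis of \cite{AFP} gives twice the bound \eqref{eq:exact}, and $O(1/N)$ bounds for a scaled version appear in \cite{FLP}. In the experiments of \cite[Table 2]{AFP}, however, exact and inexact runs never differ by more than three iterations. Those runs use spectral step sizes or other tolerance functions, but they suggest a basic question: \emph{how many iterations does the test \eqref{eq:test} cost in the worst case?}

The usual price of a relative error is a constant factor. For instance, a relative error $\delta$ in the gradient can shorten every step by the factor $1-\delta$, see \cite{VG} for a worst-case analysis. The error parameter also enters the leading constant in the tight bound of Barr\'e, Taylor and Bach \cite{BTB} for their optimized inexact proximal method, whose criterion goes back to \cite{SS}, and in the exact one-step stationarity factor of Mei \cite{Mei}. We show that the price of \eqref{eq:test} is additive. To measure it, we write the worst-case error of GInexPM in the form
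$$
\frac{\|x^0-x^*\|^2}{4\alpha\,(N-D(N))}
$$
and call $D(N)$ the \emph{delay}. In these terms, \eqref{eq:exact} and its tightness say that $D(N)=0$ for $\gamma=0$, while \cite{AFP} gives $D(N)\le N/2$. We are not aware of an earlier bound $D(N)=o(N)$ for any $\gamma>0$.

Our tools are related to the last-iterate analysis of subgradient methods. Moving comparison points were used by Zamani and Glineur \cite{ZG}. Condat and Richt\'arik \cite{CR}, who credit Grimmer and Shen for the use of the envelope, showed that an exact step does not increase the Moreau envelope if its parameter is decreased by twice the step size. Our Lemma~\ref{le:key} is an inexact version of that fact. Examples that produce a logarithm by activating new coordinates late in the run appear in \cite{HLPR,LL,ZG}. That the logarithm of the subgradient method disappears in fixed dimension was proved by Beretta, Cesari, Colomboni and Paudice \cite{BCCP}, answering a question of Koren and Segal \cite{KS}. For subgradient methods the logarithm multiplies the leading term. Here it is a second-order term, so the leading term has to be controlled without loss.

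\medskip
\textit{Contributions:} Let $0<\gamma<1$. We prove that there are three regimes.
\begin{itemize}
\item[(i)] If $\alpha L\le2(1-2\gamma)$, then $D(N)=\frac{\gamma}{2}\ln N+O(1)$. If moreover $\alpha L\le1-2\gamma$, which covers the range of \cite{AFP}, then
$$
\frac{\gamma}{2}\ln N-11\gamma\le D(N)\le\frac{\gamma}{2}\ln N+4\gamma,\qquad\forall~N\ge1.
$$
In particular, in the latter range fewer than six of the first million iterations are lost.
\item[(ii)] If $2(1-2\gamma)<\alpha L<2(1-\gamma)$, then the error is still $O(1/N)$, but $D(N)$ grows linearly.
\item[(iii)] If $\alpha L\ge2(1-\gamma)$, then the method may fail to converge.
\end{itemize}
The lower bound in (i) uses a linear function on an orthant of dimension $O(\ln^2N)$. A growing dimension is necessary: for $\alpha L\le1-2\gamma$, the delay in $\R^n$, $n\ge2$, has order $\min\{n,\ln N\}$. As a complement, we compute the exact linear rate under strong convexity, where the coefficient $\gamma/2$ appears again.

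\medskip
\textit{Content of the paper:} Section~\ref{sec:prel} collects the notation and recalls the inexact projection. Section~\ref{sec:alg} states the method and defines the delay. Upper bounds are proved in sections~\ref{sec:convex}, \ref{sec:long} and \ref{sec:dim}, and strong convexity is treated in section~\ref{sec:strong}. Section~\ref{sec:sharp} contains the matching lower bounds and the regimes (ii) and (iii). Section~\ref{sec:concl} closes the paper.

\section{Preliminaries}\label{sec:prel}
This section gathers the standard facts that we need. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $H_m:=\sum_{j=1}^m1/j$, with $H_0:=0$. For the first lemma, see \cite[Theorems 2.1.5 and 2.1.12]{Nes}.

\begin{lemma}\label{le:smooth}
Let $x,y\in\R^n$ and $h:=\nabla f(x)-\nabla f(y)$. Then
$$
0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2,\qquad \langle h,x-y\rangle\ge\frac1L\|h\|^2.
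$$
If $f$ is $\mu$-strongly convex, then also $\|h-\frac{L+\mu}{2}(x-y)\|\le\frac{L-\mu}{2}\|x-y\|$.
\end{lemma}

For $x\in C$ and $s>0$, the \emph{Moreau envelope} of problem \eqref{eq:P} is
$$
M_s(x):=\min_{y\in C}\Big\{f(y)+\frac{1}{2s}\|x-y\|^2\Big\},\qquad M_0(x):=f(x).
$$
It is nonincreasing in $s\ge0$, and
\begin{equation}\label{eq:env}
0\le M_s(x)-f^*\le\frac{\|x-x^*\|^2}{2s},\qquad\forall~s>0.
\end{equation}
The dimension will enter only through the following classical fact.

\begin{lemma}\label{le:obtuse}
There are no vectors $z^1,\dots,z^{n+2}\in\R^n$ with $\langle z^i,z^l\rangle<0$ for all $i\ne l$.
\end{lemma}
\begin{proof}
A linear dependence among $z^1,\dots,z^{n+1}$ can be written as $w:=\sum_{i\in I}a_iz^i=\sum_{l\in J}a_lz^l$, with positive coefficients, $I\ne\varnothing$ and $I\cap J=\varnothing$. The inner product of the two sums gives $\|w\|^2\le0$, whereas the first sum gives $\langle w,z^{n+2}\rangle<0$.
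\end{proof}

\subsection{Inexact projection}
We now recall the projection of \cite{AFP}, in the form used in \cite[Definition 3]{FLP}.

\begin{definition}\label{def:proj}
Let $\gamma\ge0$, $u\in C$ and $v\in\R^n$. The set of feasible inexact projections of $v$ onto $C$, relative to $u$ and with tolerance $\gamma$, is
$$
\PC(\gamma,u,v):=\big\{w\in C:~\langle v-w,y-w\rangle\le\gamma\|w-u\|^2,\quad\forall~y\in C\big\}.
$$
\end{definition}

\begin{remark}\label{re:orthant}
This set grows with $\gamma$ and reduces to the exact projection for $\gamma=0$. Our $\gamma$ is the parameter $\gamma_3$ of \cite{AFP}. The other two parameters of that paper generate errors that are required to be summable, and we set them to zero. If $C=\R^n_+$, then $w\in\PC(\gamma,u,v)$ whenever
\begin{equation}\label{eq:orthant}
w\ge0,\qquad w-v\ge0,\qquad\langle w-v,w\rangle\le\gamma\|w-u\|^2.
\end{equation}
\end{remark}

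\section{GInexPM with constant step size}\label{sec:alg}
In this section, we state the method, define its delay and bound the delay from above.

\begin{algorithm}[H]
\caption{GInexPM with constant step size and fixed relative tolerance}\label{alg}
\begin{algorithmic}
\State \textbf{Step 0:} Take $\alpha>0$, $0\le\gamma<1$ and $x^0\in C$. Set $k=0$.
\State \textbf{Step 1:} Choose any $x^{k+1}\in\PC\big(\gamma,x^k,x^k-\alpha\nabla f(x^k)\big)$.
\State \textbf{Step 2:} Increase $k$ by one and return to \textbf{Step 1}.
\end{algorithmic}
\end{algorithm}

\begin{definition}
Fix $\alpha$, $\gamma$ and $L$. For $N,n\ge1$, let $W(N,n)$ be the supremum of
$$
\frac{f(x^N)-f^*}{\|x^0-x^*\|^2}
$$
over all problems \eqref{eq:P} in $\R^n$, all solutions $x^*$, and all sequences generated by Algorithm~\ref{alg} with $x^0\ne x^*$. Let $W(N):=\sup_nW(N,n)$. The delays are
$$
D(N,n):=N-\frac{1}{4\alpha W(N,n)},\qquad D(N):=N-\frac{1}{4\alpha W(N)}.
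$$
\end{definition}

Replacing $C$ by $C\times\{0\}$ shows that $D(N,n)$ is nondecreasing in $n$, and Lemma~\ref{le:example} will show that $D(N,n)\ge0$. It is convenient to set
$$
\theta:=\gamma+\frac{\alpha L}{2}.
$$
Replacing $(f,L,\alpha)$ by $(\alpha f,\alpha L,1)$ changes neither the iterates nor $\alpha W$, $D$ and $\theta$. Therefore, \emph{theorems and corollaries are stated for general $\alpha$, but we take $\alpha=1$ in all lemmas and proofs}. By a \emph{step} we mean a pair $x\in C$, $x^+\in\PC(\gamma,x,x-\nabla f(x))$, and we then write $d:=x-x^+$.

\begin{lemma}\label{le:basic}
For every step and every $y\in C$, there hold:
\begin{itemize}
\item[(a)] $\langle\nabla f(x),x^+-y\rangle\le\langle d,x^+-y\rangle+\gamma\|d\|^2$;
\item[(b)] $f(x^+)-f(y)\le\langle d,x^+-y\rangle+\theta\|d\|^2=\frac12\|x-y\|^2-\frac12\|x^+-y\|^2+(\theta-\frac12)\|d\|^2$;
\item[(c)] $f(x^+)-f(y)\le\|d\|\,\|x-y\|-(1-\theta)\|d\|^2$. In particular, $f(x^+)\le f(x)-(1-\theta)\|d\|^2$.
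\end{itemize}
\end{lemma}
\begin{proof}
Item (a) restates Definition~\ref{def:proj}. By Lemma~\ref{le:smooth}, $f(x^+)-f(y)\le\langle\nabla f(x),x^+-y\rangle+\frac L2\|d\|^2$, so (a) implies (b). Substituting $x^+-y=x-y-d$ into (b) gives (c).
\end{proof}

The next bound has the right order, although not the right constant.

\begin{lemma}\label{le:crude}
If $\theta<1$, then $f(x^N)\le M_{(1-\theta)^2N}(x^0)$ for all $N\ge1$.
\end{lemma}
\begin{proof}
Let $y\in C$ and $r:=\|x^0-y\|$. We must show that $N[f(x^N)-f(y)]\le r^2/[2(1-\theta)^2]$, so we may assume that $f(y)\le f(x^N)$. Put $E:=\sum_{k=1}^N\|x^k-x^{k-1}\|^2$. Using the first inequality of Lemma~\ref{le:basic}(c) for the first step and the second one for the other steps, we obtain
$$
0\le f(x^N)-f(y)\le r\sqrt E-(1-\theta)E.
$$
Hence $E\le r^2/(1-\theta)^2$. Since the values $f(x^k)$ are nonincreasing, summing Lemma~\ref{le:basic}(b) yields
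\[
N\big[f(x^N)-f(y)\big]\le\frac{r^2}{2}+\max\Big\{\theta-\frac12,0\Big\}\frac{r^2}{(1-\theta)^2}\le\frac{r^2}{2(1-\theta)^2}.\qedhere
\]
\end{proof}

\subsection{Iteration-complexity bound under convexity}\label{sec:convex}
The aim of this section is to compare the envelopes at two consecutive iterates. For $0\le\gamma<1/2$ and $t\ge0$, define
$$
S(t):=\frac{t^2}{t+2\gamma},\qquad T(t):=\frac{(t+1)(t+2)}{t+1+2\gamma},\qquad c(t):=\frac{L}{4(t+1)}-\frac{1-2\gamma}{2(t+2)},
$$
with $S(0):=0$. The function $S$ is an increasing bijection of $[0,\infty)$, and $S(t)\le t$. For $t>0$,
\begin{equation}\label{eq:TS}
T(t)-S(t)=2-\frac{4\gamma^2}{t+2\gamma}-\frac{2\gamma(1-2\gamma)}{t+1+2\gamma}\ge2-\frac{2\gamma}{t}.
\end{equation}
The term $2\gamma/t$ is the source of the logarithm. The following lemma is our main tool.

\begin{lemma}\label{le:key}
Let $0\le\gamma<1/2$, $t\ge0$ and $y\in C$. Given a step, set $u:=(x^+-y)/(t+1)$ and $y^+:=y+u$. Then $y^+\in C$, $x^+-y^+=tu$, and
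\begin{equation}\label{eq:key}
f(y^+)+\Big(\frac t2+\gamma\Big)\|u\|^2\le f(y)+\frac{\|x-y\|^2}{2T(t)}+c(t)\|d-u\|^2.
\end{equation}
Consequently, if $L\le1-2\gamma$, then $M_{S(t)}(x^+)\le M_{T(t)}(x)$.
\end{lemma}
\begin{proof}
The point $y^+$ lies on the segment from $y$ to $x^+$, and $x^+-y^+=tu$. Put $e:=d-u$ and $h:=\nabla f(x)-\nabla f(y^+)$. Since $x-y^+=e+(t+1)u$, Lemma~\ref{le:smooth} gives
$$
(t+1)\langle h,u\rangle=\langle h,x-y^+\rangle-\langle h,e\rangle\ge\frac1L\|h\|^2-\langle h,e\rangle\ge-\frac L4\|e\|^2.
$$
By convexity, $f(y^+)-f(y)\le\langle\nabla f(y^+),u\rangle=\langle\nabla f(x),u\rangle-\langle h,u\rangle$. We bound $\langle\nabla f(x),u\rangle$ by Lemma~\ref{le:basic}(a), divided by $t+1$, and then substitute $d=e+u$. This gives
\begin{align*}
f(y^+)-f(y)&\le\langle d,u\rangle+\frac{\gamma}{t+1}\|d\|^2+\frac{L}{4(t+1)}\|e\|^2\\
&=\Big(1+\frac{\gamma}{t+1}\Big)\|u\|^2+\frac{t+1+2\gamma}{t+1}\langle e,u\rangle+\frac{\gamma+L/4}{t+1}\|e\|^2.
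\end{align*}
On the other hand, $x-y=e+(t+2)u$, so
$$
\frac{\|x-y\|^2}{2T(t)}=\Big(\frac t2+\gamma+1+\frac{\gamma}{t+1}\Big)\|u\|^2+\frac{t+1+2\gamma}{t+1}\langle e,u\rangle+\frac{\|e\|^2}{2T(t)}.
$$
Subtracting, and noting that $\frac{\gamma+L/4}{t+1}-\frac{1}{2T(t)}=c(t)$, we obtain \eqref{eq:key}.

If $L\le1-2\gamma$, then $c(t)\le0$ because $t+2\le2(t+1)$. For $t>0$, the left-hand side of \eqref{eq:key} equals $f(y^+)+\|x^+-y^+\|^2/(2S(t))$. For $t=0$, it is at least $f(x^+)$. In both cases it is at least $M_{S(t)}(x^+)$, and it remains to choose $y$ attaining $M_{T(t)}(x)$.
\end{proof}

We can now prove an explicit bound. For $\gamma=0$ it reduces to \eqref{eq:exact}.

\begin{theorem}\label{th:explicit}
Assume that $\alpha L\le1-2\gamma$. Then, for every $N\ge1$, there holds
$$
f(x^N)-f^*\le\frac{\|x^0-x^*\|^2}{2\alpha\max\{N,~2N-\gamma\ln N-8\gamma\}}.
$$
In particular, $D(N)\le\frac\gamma2\ln N+4\gamma$.
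\end{theorem}
\begin{proof}
Define $s_0:=0$ and $s_{m+1}:=T(S^{-1}(s_m))$. By Lemma~\ref{le:key},
$$
f(x^N)=M_{s_0}(x^N)\le M_{s_1}(x^{N-1})\le\dots\le M_{s_N}(x^0).
$$
In view of \eqref{eq:env}, it suffices to bound $s_N$ from below. We have $s_1=2/(1+2\gamma)\ge\max\{1,2-4\gamma\}$. Since $S^{-1}(s)\ge s$, it follows from \eqref{eq:TS} that
\begin{equation}\label{eq:rec}
s_{m+1}\ge s_m+2-\frac{2\gamma}{s_m},\qquad\forall~m\ge1.
\end{equation}
As $2\gamma\le1$, induction gives first $s_m\ge m$, and then $s_m\ge2m-1-H_{m-1}$. Hence
$$
\frac{2}{s_m}=\frac1m+\frac{2m-s_m}{ms_m}\le\frac1m+\frac{1+H_{m-1}}{m^2}.
$$
Moreover, $\sum_mH_{m-1}/m^2=\sum_jj^{-1}\sum_{m>j}m^{-2}\le\pi^2/6$. Also $H_{N-1}\le\ln N+0.6$, because $H_{N-1}-\ln N$ increases to Euler's constant. Thus $\sum_{m=1}^{N-1}2/s_m\le\ln N+0.6+\pi^2/3\le\ln N+4$. Summing \eqref{eq:rec}, we conclude that $s_N\ge2N-4\gamma-\gamma(\ln N+4)$.
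\end{proof}

\subsection{Iteration-complexity bound for longer step sizes}\label{sec:long}
In this section, we double the range of step sizes. We assume that
\begin{equation}\label{eq:range}
\alpha L\le2(1-2\gamma),\qquad\alpha L<2.
\end{equation}
The second condition matters only when $\gamma=0$. Together they imply $\theta<1$. The coefficient $c(t)$ may now be positive, but it is $O(t^{-2})$. We absorb it by mixing a small multiple of $f$ into the envelope. Define
$$
a:=\frac{2}{1-\theta},\qquad\nu(s):=\frac{a}{s^2},\qquad\Psi_s(x):=\big(1-\nu(s)\big)M_s(x)+\nu(s)f(x).
$$
Note that $\Psi_s\ge M_s$ on $C$. The constants in the $O(\cdot)$ terms below depend only on $\gamma$ and $\alpha L$.

\begin{lemma}\label{le:long}
Assume \eqref{eq:range}. There are a number $\bar s>\sqrt a$ and a map $s\mapsto s'$ on $[\bar s,\infty)$, depending only on $\gamma$ and $L$, such that
\begin{equation}\label{eq:sprime}
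s'\ge s+1,\qquad s'=s+2-\frac{2\gamma}{s}+O(s^{-2}),
\end{equation}
and such that, for every $s\ge\bar s$, every step satisfies
\begin{equation}\label{eq:psi}
M_s(x^+)\le M_{s'}(x)+\frac{2}{s^2}\|d\|^2,\qquad\Psi_s(x^+)\le\Psi_{s'}(x).
\end{equation}
\end{lemma}
\begin{proof}
Put $B:=4a^2+2$. For large $t$, the function $t\mapsto t^2/(t+2\gamma-2B/t^2)$ is continuous and equals $S(t)+O(t^{-2})$. Hence, for every large $s$, we can choose $t=s+O(1)$ such that
$$
\frac{t^2}{2s}=\frac t2+\gamma-\frac{B}{t^2}.
$$
Set $s':=T(t)$. Then \eqref{eq:sprime} follows, for large $s$, from the equality in \eqref{eq:TS}.

Let $y$ attain $M_{s'}(x)$, and let $u$ and $y^+$ be as in Lemma~\ref{le:key}. By \eqref{eq:range}, $c(t)\le\frac{1-2\gamma}{2(t+1)(t+2)}\le\frac{1}{2t^2}$. Since $M_s(x^+)\le f(y^+)+\frac{t^2}{2s}\|u\|^2$ and $\|d-u\|^2\le2\|d\|^2+2\|u\|^2$, inequality \eqref{eq:key} gives
\begin{equation}\label{eq:Mdiff}
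M_s(x^+)-M_{s'}(x)\le\frac{\|d\|^2-(B-1)\|u\|^2}{t^2}.
\end{equation}
This proves the first inequality in \eqref{eq:psi} for large $s$. For the second one, write $\nu:=\nu(s)$ and $\nu':=\nu(s')$, so that $0<\nu'<\nu<1$. We have
$$
\Psi_s(x^+)-\Psi_{s'}(x)=(1-\nu)\big[M_s(x^+)-M_{s'}(x)\big]+\nu'\big[f(x^+)-f(x)\big]+(\nu-\nu')\big[f(x^+)-M_{s'}(x)\big].
$$
The first bracket is bounded by \eqref{eq:Mdiff}. By Lemma~\ref{le:basic}(c), the second is at most $-(1-\theta)\|d\|^2$. By Lemma~\ref{le:basic}(b), the third is at most
$$
f(x^+)-f(y)\le(t+1)\|d\|\,\|u\|+\|d\|^2.
$$
Therefore $t^2[\Psi_s(x^+)-\Psi_{s'}(x)]$ is bounded by a quadratic form in $(\|d\|,\|u\|)$ whose coefficients depend only on $s$, $\gamma$ and $L$. As $s\to\infty$, we have $\nu\to0$, $t^2\nu'\to a$ and $t^3(\nu-\nu')\to4a$. Since $a(1-\theta)=2$, the coefficients converge to those of
$$
-\|d\|^2+4a\|d\|\,\|u\|-(4a^2+1)\|u\|^2=-\big(\|d\|-2a\|u\|\big)^2-\|u\|^2.
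$$
This form is negative definite. Hence so is the bounding form for all large $s$, which concludes the proof.
\end{proof}

\begin{theorem}\label{th:long}
Assume \eqref{eq:range}. Then $D(N)\le\frac\gamma2\ln N+O(1)$.
\end{theorem}
\begin{proof}
Fix an integer $m_0\ge\bar s/(1-\theta)^2$. Define $s_{m_0}:=\bar s$ and $s_{m+1}:=(s_m)'$ for $m\ge m_0$. By \eqref{eq:sprime}, $s_m$ grows at least linearly, and therefore $s_m=2m+O(\ln m)$. It follows that $2\gamma/s_m=\gamma/m+O(m^{-2}\ln m)$. Summing \eqref{eq:sprime} again, we obtain
\begin{equation}\label{eq:sN}
s_N=2N-\gamma\ln N+O(1).
\end{equation}
Let $N>m_0$. We apply Lemma~\ref{le:crude} to the last $m_0$ steps, and Lemma~\ref{le:long} to all the other steps except the first. This gives
$$
f(x^N)\le M_{\bar s}(x^{N-m_0})\le\Psi_{s_{m_0}}(x^{N-m_0})\le\dots\le\Psi_{s_{N-1}}(x^1).
$$
The first step is treated separately because $f(x^0)-f^*$ is not controlled by $R:=\|x^0-x^*\|$. Lemma~\ref{le:basic}(c) with $y=x^*$ gives $\|x^1-x^0\|\le R/(1-\theta)$ and $f(x^1)-f^*\le R^2/(1-\theta)$. Using \eqref{eq:env} and the first inequality in \eqref{eq:psi}, we conclude that
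$$
f(x^N)-f^*\le M_{s_{N-1}}(x^1)-f^*+\nu(s_{N-1})\big[f(x^1)-f^*\big]\le R^2\Big(\frac{1}{2s_N}+O(N^{-2})\Big).
$$
Hence $1/(4W(N))\ge s_N/2-O(1)$, and the result follows from \eqref{eq:sN}.
\end{proof}

\subsection{Iteration-complexity bound in fixed dimension}\label{sec:dim}
We now show that the delay is bounded in every fixed dimension, provided that $\alpha L\le1-2\gamma$. After a translation, we may assume that $x^*=0$ and $f^*=0$. Let $R:=\|x^0\|>0$. Since $\theta\le1/2$, Lemma~\ref{le:basic}(b) gives
\begin{equation}\label{eq:evi}
f(x^k)-f(y)\le\frac12\|x^{k-1}-y\|^2-\frac12\|x^k-y\|^2,\qquad\forall~y\in C.
\end{equation}
In particular, $\|x^k\|\le R$ for all $k$. The extremal trajectory for \eqref{eq:exact} is $x^k=(1-\frac{k}{2N})x^0$, and we choose variables in which it is at rest. A similar rescaling is used for exact projections in \cite{WZX}. Fix $N\ge1$ and define, for $0\le k\le N$,
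$$
\rho_k:=2N-k,\qquad X^k:=\frac{x^k}{\rho_k},\qquad Q_k(v):=\frac{\rho_k}{2}\|X^k-v\|^2,\qquad\eta:=\frac{R^2}{2N^3},
$$
and, for $1\le k\le N$,
$$
Y^k:=\frac{x^k}{\rho_{k-1}},\qquad G_k:=\frac{f(x^k)}{\rho_{k-1}}-\frac{\|x^k\|^2}{2\rho_{k-1}\rho_k}.
$$

\begin{lemma}\label{le:change}
Assume that $L\le1-2\gamma$. Then, there hold:
\begin{itemize}
\item[(a)] $\displaystyle\sum_{k=1}^NG_k\le\frac{R^2}{4N}-\frac{\|x^N\|^2}{2N}$;
\item[(b)] $Q_j(Y^j)\le\eta$ and $Q_k(Y^j)\le Q_{k-1}(Y^j)+G_j-G_k+\eta$, for $1\le j<k\le N$.
\end{itemize}
\end{lemma}
\begin{proof}
Expanding the squares, we have
$$
Q_{k-1}(v)-Q_k(v)=\frac{\|x^{k-1}\|^2}{2\rho_{k-1}}-\frac{\|x^k\|^2}{2\rho_k}-\langle x^{k-1}-x^k,v\rangle+\frac12\|v\|^2.
$$
Suppose that $y:=\rho_{k-1}v\in C$. Dividing \eqref{eq:evi} by $\rho_{k-1}$ and using $\frac1{\rho_k}=\frac1{\rho_{k-1}}+\frac1{\rho_{k-1}\rho_k}$, we obtain
\begin{equation}\label{eq:G}
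G_k\le Q_{k-1}(v)-Q_k(v)+\frac{f(\rho_{k-1}v)}{\rho_{k-1}}-\frac12\|v\|^2.
\end{equation}
Item (a) follows by summing \eqref{eq:G} with $v=0$. For item (b), first note that
$$
Q_j(Y^j)=\frac{\|x^j\|^2}{2\rho_{j-1}^2\rho_j}\le\eta.
$$
The point $\rho_{k-1}Y^j$ lies on the segment from $0$ to $x^j$, so we may take $v=Y^j$ in \eqref{eq:G}. By convexity and $f(0)=0$, the last two terms of \eqref{eq:G} then add up to at most
\[
\frac{f(x^j)}{\rho_{j-1}}-\frac{\|x^j\|^2}{2\rho_{j-1}^2}=G_j+Q_j(Y^j)\le G_j+\eta.\qedhere
\]
\end{proof}

Item (b) resembles the basic inequality of the subgradient method, with $G_k$ in the role of the objective value. For that method, the last iterate has no logarithmic loss in fixed dimension \cite{BCCP}. The next lemma is the counterpart that we need.

\begin{lemma}\label{le:levels}
Assume that $L\le1-2\gamma$. Then $G_N<\min_{1\le k\le N}G_k+24(n+2)\eta$.
\end{lemma}
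\begin{proof}
Suppose not. For $i=1,\dots,n+2$, let $j_i$ be the largest index $j$ with $G_j\le G_N-24i\eta$, and put $m_i:=N-j_i$. Then $1\le j_{n+2}\le\dots\le j_1<N$, and
\begin{equation}\label{eq:levels}
G_{j_l}-G_k<-24(l-i)\eta,\qquad\forall~l\ge i,\quad j_i<k\le N.
\end{equation}
Set $\omega:=2\eta/N$ and $z^i:=X^{j_i}-X^N$. Summing Lemma~\ref{le:change}(b) with $j=j_i$ over $j_i<k\le N$, and using \eqref{eq:levels} with $l=i$, we find $Q_N(Y^{j_i})\le(m_i+1)\eta$. Together with $Q_{j_i}(Y^{j_i})\le\eta$, this yields
\begin{equation}\label{eq:sizes}
\|Y^{j_i}-X^N\|^2\le(m_i+1)\omega\le N\omega,\qquad\|X^{j_i}-Y^{j_i}\|^2\le\omega,\qquad\|z^i\|^2\le6m_i\omega.
\end{equation}
The third bound follows from the first two, since $2(m_i+1)+2\le6m_i$.

Now let $l>i$ and $w:=Y^{j_l}-X^N$. Sum Lemma~\ref{le:change}(b) with $j=j_l$ over the same range $j_i<k\le N$. By \eqref{eq:levels}, we get $Q_N(Y^{j_l})<Q_{j_i}(Y^{j_l})-23m_i\eta$, that is,
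$$
N\|w\|^2<(N+m_i)\|z^i-w\|^2-23m_iN\omega.
$$
Expanding the square, and using \eqref{eq:sizes} and $N+m_i\le2N$, we obtain
$$
2\langle z^i,w\rangle<\|z^i\|^2+\frac{m_i\|w\|^2-23m_iN\omega}{N+m_i}\le6m_i\omega-11m_i\omega=-5m_i\omega.
$$
Since $z^l-w=X^{j_l}-Y^{j_l}$, \eqref{eq:sizes} also gives $2\langle z^i,z^l-w\rangle\le2\sqrt{6m_i}\,\omega\le5m_i\omega$. Therefore $\langle z^i,z^l\rangle<0$ for all $i<l$, which contradicts Lemma~\ref{le:obtuse}.
\end{proof}

\begin{theorem}\label{th:dim}
Assume that $\alpha L\le1-2\gamma$. Then $D(N,n)\le48n+97$ for all $N,n\ge1$.
\end{theorem}
\begin{proof}
Lemma~\ref{le:change}(a) and Lemma~\ref{le:levels} give
$$
NG_N\le\frac{R^2}{4N}\Big(1+\frac{48(n+2)}{N}\Big)-\frac{\|x^N\|^2}{2N}.
$$
Since $f(x^N)=(N+1)G_N+\|x^N\|^2/(2N)$, it follows that
$$
W(N,n)\le\frac{1}{4N}\Big(1+\frac1N\Big)\Big(1+\frac{48(n+2)}{N}\Big).
$$
Using $[(1+b)(1+b')]^{-1}\ge1-b-b'$ for $b,b'\ge0$, we obtain $1/(4W(N,n))\ge N-1-48(n+2)$.
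\end{proof}

\subsection{Iteration-complexity bound under strong convexity}\label{sec:strong}
Let $f$ be $\mu$-strongly convex on $\R^n$, with $0<\mu\le L$. For $\alpha\le2/(L+\mu)$, the exact method contracts the distance to $x^*$ by the tight factor $1-\alpha\mu$, see \cite{THG2}. For GInexPM, the factor $\sqrt{1-\alpha\mu}$ is obtained in \cite{AFP}. We determine the best possible factor.

\begin{theorem}\label{th:strong}
Assume that $\gamma>0$ and $\alpha(L+\mu)\le2(1-2\gamma)$. Let $q\in(0,1)$ be the positive root of
\begin{equation}\label{eq:q}
q(q-1+\alpha\mu)=\gamma(1-q)^2.
\end{equation}
Then $\|x^{k+1}-x^*\|\le q\|x^k-x^*\|$ for all $k$, and equality can hold at every iteration.
\end{theorem}
\begin{proof}
Equation \eqref{eq:q} reads $(1-\gamma)q^2-(1-2\gamma-\mu)q-\gamma=0$. This polynomial is negative at $0$ and positive at $1$, so it has exactly one positive root, which lies in $(0,1)$. Put $z:=x^k-x^*$, $w:=x^{k+1}-x^*$ and $h:=\nabla f(x^k)-\nabla f(x^*)$. Since $\langle\nabla f(x^*),w\rangle\ge0$, Lemma~\ref{le:basic}(a) with $y=x^*$ gives $\langle h,w\rangle\le\langle z-w,w\rangle+\gamma\|z-w\|^2$, that is,
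$$
(1-\gamma)\|w\|^2\le\big\langle(1-2\gamma)z-h,w\big\rangle+\gamma\|z\|^2.
$$
By Lemma~\ref{le:smooth} and $(L+\mu)/2\le1-2\gamma$, we have $\|(1-2\gamma)z-h\|\le(1-2\gamma-\mu)\|z\|$. Hence $\|w\|\le q\|z\|$. For equality, take $C=[0,\infty)$ and $f(x)=\mu x^2/2$. By \eqref{eq:q}, the step from any $x>0$ to $qx$ satisfies \eqref{eq:orthant}.
\end{proof}

\begin{remark}
Ignoring rounding, the worst-case number of additional iterations needed to multiply $\|x^k-x^*\|^2$ by $\epsilon\in(0,1)$ is
$$
\frac12\left[\frac{1}{\ln(1/q)}-\frac{1}{\ln(1/(1-\alpha\mu))}\right]\ln\frac1\epsilon.
$$
By \eqref{eq:q}, $1-\alpha\mu=q[1-\gamma(1-q)^2/q^2]$. Hence the bracket in the display tends to $\gamma$ as $\alpha\mu\to0$, and the coefficient of the logarithm tends to $\gamma/2$.
\end{remark}

\section{Sharpness of the bounds}\label{sec:sharp}
The aim of this section is to show that the coefficient $\gamma/2$, the linear dependence on $n$ and the threshold $2(1-2\gamma)$ cannot be improved.

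\subsection{Lower bounds for the delay}
In the following example, one coordinate follows the extremal trajectory of the exact method. Its motion provides a tolerance of at least $\gamma$ at each iteration. This tolerance is spent on lifting the other coordinates, one at a time, away from their optimal value.

\begin{lemma}\label{le:example}
Let $p\ge0$ and $1\le m_1<\dots<m_{p+1}\le N$ be integers, and set $b_i:=m_{i+1}-m_i$. Then
$$
D(N,p+1)\ge\Lambda:=\frac\gamma2\sum_{i=1}^p\frac{(\sqrt{b_i+1}-1)^2}{m_{i+1}}.
$$
\end{lemma}
\begin{proof}
Since $(\sqrt{b+1}-1)^2\le b$, we have $\Lambda\le p/2\le N/2$. Thus $R:=2(N-\Lambda)\ge N$. For $1\le i\le p$ and $0\le j\le b_i$, define
$$
z_{i,j}:=\sqrt{\frac{2\gamma m_i}{m_{i+1}}}\,\big(\sqrt{j+1}-1\big),\qquad g_i:=\frac{z_{i,b_i}}{2m_i}.
$$
Take $C=\R^{p+1}_+$, with coordinates indexed by $0,\dots,p$, and $f(x)=x_0+\sum_{i=1}^pg_ix_i$. Then $x^*=0$ is a solution. For $0\le k\le N$, set $x^k_0:=R-k$ and, for $1\le i\le p$,
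$$
x^k_i:=\begin{cases}
0,&k\le N-m_{i+1},\\
z_{i,j},&k=N-m_{i+1}+j,\quad1\le j\le b_i,\\
z_{i,b_i}-jg_i,&k=N-m_i+j,\quad1\le j\le m_i.
\end{cases}
$$
All these points are feasible. We verify \eqref{eq:orthant} for the step from $x^{k-1}$ to $x^k$. Let $\xi:=x^k-x^{k-1}+\nabla f(x^{k-1})$. Then $\xi_0=0$, and in the three cases above $\xi_i$ equals $g_i$, $z_{i,j}-z_{i,j-1}+g_i$ and $0$, respectively. Hence $\xi\ge0$, and $\xi_ix^k_i=0$ except in the second case. For a given $k$, the second case occurs for at most one $i$, and then
$$
(z_{i,j}-z_{i,j-1})z_{i,j}=\frac{2\gamma m_i}{m_{i+1}}\cdot\frac{\sqrt{j+1}-1}{\sqrt{j+1}+\sqrt j}\le\frac{\gamma m_i}{m_{i+1}},\qquad g_iz_{i,j}\le\frac{z_{i,b_i}^2}{2m_i}\le\frac{\gamma b_i}{m_{i+1}}.
$$
Therefore $\langle\xi,x^k\rangle\le\gamma\le\gamma\|x^k-x^{k-1}\|^2$, and the sequence is admissible for Algorithm~\ref{alg}. Finally, $\|x^0\|=R$ and
$$
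f(x^N)=R-N+\sum_{i=1}^p\frac{z_{i,b_i}^2}{4m_i}=R-N+\Lambda=\frac{R^2}{4(N-\Lambda)},
$$
which proves the lemma.
\end{proof}

\begin{theorem}\label{th:lower}
For all $\alpha,L>0$, $0\le\gamma<1$ and $N\ge1$, there hold:
\begin{itemize}
\item[(a)] $D(N,n)\ge\frac{\gamma}{24}\min\{n-1,\lfloor\log_2N\rfloor\}$, for all $n\ge1$;
\item[(b)] $D(N,n)\ge\frac\gamma2\ln N-11\gamma$, for all $n\ge1+2\ln^2N$.
\end{itemize}
\end{theorem}
\begin{proof}
For item (a), apply Lemma~\ref{le:example} with $p=\min\{n-1,\lfloor\log_2N\rfloor\}$ and $m_i=2^{i-1}$, so that $m_{i+1}=2b_i$. The ratio $(\sqrt{b+1}-1)^2/b$ increases with $b$. Hence each index $i$ contributes at least $\gamma(\sqrt2-1)^2/4\ge\gamma/24$ to $\Lambda$.

For item (b), we may assume that $N\ge3$, since $D(N,n)\ge0$. Define
$$
m_1:=1,\qquad b_i:=\Big\lceil\max\Big\{\sqrt{m_i},\frac{m_i}{\ln N}\Big\}\Big\rceil,\qquad m_{i+1}:=m_i+b_i,
$$
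and let $p$ be the largest integer with $m_{p+1}\le N$. Since $b_i\le m_i$, we have $m_{p+1}>N/2$. Since $(1+1/\ln N)^p\le N$, we have $p\le2\ln^2N$. Put $r_i:=b_i/m_{i+1}$. Using $(\sqrt{b+1}-1)^2\ge b-2\sqrt b$ and $\ln(m_{i+1}/m_i)\le b_i/m_i=r_i(1+b_i/m_i)$, we obtain
$$
\frac{(\sqrt{b_i+1}-1)^2}{m_{i+1}}\ge\ln\frac{m_{i+1}}{m_i}-r_i\Big(\frac{b_i}{m_i}+\frac{2}{\sqrt{b_i}}\Big)\ge\ln\frac{m_{i+1}}{m_i}-r_i\Big(\frac{2}{\ln N}+\frac{4}{m_i^{1/4}}\Big).
$$
The last inequality uses $\sqrt{m_i}\le b_i\le2\sqrt{m_i}+2m_i/\ln N$. Comparison with integrals gives
$$
\sum_{i=1}^pr_i\le\ln N,\qquad\sum_{i=1}^p\frac{r_i}{m_i^{1/4}}\le2^{1/4}\sum_{i=1}^p\frac{b_i}{m_{i+1}^{5/4}}\le2^{1/4}\int_1^\infty\frac{dt}{t^{5/4}}=2^{9/4}.
$$
Therefore $\Lambda\ge\frac\gamma2\big(\ln(N/2)-2-2^{17/4}\big)\ge\frac\gamma2(\ln N-22)$.
\end{proof}

Combining Theorems~\ref{th:explicit}, \ref{th:long}, \ref{th:dim} and \ref{th:lower}, we obtain the main result of the paper.

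\begin{corollary}\label{cor:main}
If \eqref{eq:range} holds, then
$$
W(N)=\frac{1}{4\alpha\big(N-\frac\gamma2\ln N+O(1)\big)}.
$$
If $\alpha L\le1-2\gamma$, then $-11\gamma\le D(N)-\frac\gamma2\ln N\le4\gamma$ for all $N\ge1$. If in addition $\gamma>0$, then $D(N,n)=\Theta(\min\{n,\ln N\})$ for $n,N\ge2$, with constants depending only on $\gamma$.
\end{corollary}

Let $N_\epsilon:=\|x^0-x^*\|^2/(4\alpha\epsilon)$. Under \eqref{eq:range}, the corollary says that guaranteeing $f(x^N)-f^*\le\epsilon$ takes $N_\epsilon+\frac\gamma2\ln N_\epsilon+O(1)$ iterations as $\epsilon\to0$. With exact projections and the same step size, it takes $N_\epsilon+O(1)$.

\begin{remark}
The Armijo variant \cite[Algorithm 2]{AFP}, with parameter $\sigma\in(0,1)$ and constant $\alpha_k=\alpha$, accepts the full step whenever $\alpha L\le2(1-\sigma)(1-\gamma)$. This follows from Lemma~\ref{le:smooth} and Lemma~\ref{le:basic}(a) with $y=x$. It then coincides with Algorithm~\ref{alg}. Thus Corollary~\ref{cor:main} also holds for that variant when $\sigma\le\gamma/(1-\gamma)$.
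\end{remark}

\subsection{Step sizes beyond the threshold}
We finish by showing that the constant of the exact method is lost as soon as $\alpha L>2(1-2\gamma)$. The reason is that one admissible step can then increase the distance to the solution by a fixed factor.

\begin{theorem}\label{th:beyond}
Let $0<\gamma<1$. Then, there hold:
\begin{itemize}
\item[(a)] if $2(1-2\gamma)<\alpha L<2(1-\gamma)$, then the positive root $\bar r$ of $r(r+1-\alpha L)=\gamma(1+r)^2$ satisfies $\bar r>1$, and
$$
\bar r^{\,2}\le\liminf_{N\to\infty}4\alpha NW(N,2)\le\sup_{N\ge1}4\alpha NW(N)\le\frac{2}{(1-\theta)^2}.
$$
In particular, $\liminf_{N\to\infty}D(N,2)/N\ge1-\bar r^{\,-2}>0$;
\item[(b)] if $\alpha L\ge2(1-\gamma)$, then $W(N,1)\ge(1-\gamma)/\alpha$ for all $N\ge1$.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bound in (a) follows from Lemma~\ref{le:crude} and \eqref{eq:env}. The quadratic $r(r+1-L)-\gamma(1+r)^2$ has a positive leading coefficient and is negative at $0$ and at $1$. Hence $\bar r>1$, and the quadratic is negative on $(0,\bar r)$. Fix $r\in(1,\bar r)$ and $\delta>0$, and put $g:=r/(2N)$. For all large $N$,
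\begin{equation}\label{eq:r}
r(r+1+g-L)\le\gamma(1+r)^2.
\end{equation}
Choose $K$ with $K\delta\ge(1+r)(1+r+g)+\delta^2$. In $\R^2$, set
$$
x^0:=(-1,\delta),\qquad x^1:=(r,0),\qquad C:=\operatorname{conv}\{0,x^0,x^1\},
$$
$$
f(x):=\frac L2\big(\min\{x_1,0\}\big)^2+gx_1+Kx_2.
$$
The linear part of $f$ is nonnegative at the three vertices, so $x^*=0$ is a solution and $f^*=0$. With $v:=x^0-\nabla f(x^0)$, we have $v-x^1=(L-1-r-g,\,\delta-K)$. By \eqref{eq:r} and the choice of $K$,
\begin{align*}
\langle v-x^1,0-x^1\rangle&=r(r+1+g-L)\le\gamma\|x^1-x^0\|^2,\\
\langle v-x^1,x^0-x^1\rangle&=(1+r)(r+1+g-L)+\delta^2-K\delta\le0.
\end{align*}
It suffices to test Definition~\ref{def:proj} at the vertices, so $x^1\in\PC(\gamma,x^0,v)$. Continue with $x^k:=(r-(k-1)g,0)$ for $2\le k\le N$. These points are exact projections, because $x^{k-1}-\nabla f(x^{k-1})-x^k=(0,-K)$ and $C\subset\{x:x_2\ge0\}$. Since $f(x^N)\ge gr/2=r^2/(4N)$, we obtain $4NW(N,2)\ge r^2/(1+\delta^2)$ for all large $N$. Letting $\delta\to0$ and $r\to\bar r$ proves (a).

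For item (b), take $C=[-1,1]$ and $f(x)=(1-\gamma)x^2$, whose derivative is $L$-Lipschitz. For $x=1$ and $w=-1$, we have $v-w=2\gamma$. Hence $(v-w)(y-w)\le4\gamma=\gamma|w-x|^2$ for all $y\in C$. By symmetry, the sequence $x^k=(-1)^k$ is admissible, and $f(x^k)-f^*=1-\gamma$ for all $k$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For step sizes up to $2(1-2\gamma)/L$, a fixed relative tolerance $\gamma>0$ delays the gradient projection method by $\frac\gamma2\ln N+O(1)$ iterations in the worst case. No larger step size preserves the constant of the exact method. For step sizes up to $(1-2\gamma)/L$, the delay is bounded in each fixed dimension.

These results count outer iterations and allow any projection that passes the test, so a particular inner solver may do better. We have not determined the exact leading constant in the regime of Theorem~\ref{th:beyond}(a), nor whether Theorem~\ref{th:dim} extends to the whole range \eqref{eq:range}. It would also be interesting to bound the delay for the spectral step sizes used in the experiments of \cite{AFP}.

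\end{document}
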